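# Label Privacy Is Worth One Shuffler — An Equivalence for Few-Round Protocols with Balanced Labels

Claude

*Autonomous unpublished manuscript*

**Abstract—** Correlation-aware label local differential privacy (CLLDP) hides a user's label from an adversary who knows how labels and attributes are correlated. The mechanisms proposed for it need a trusted bound on this correlation, and without one they fall back to local differential privacy (LDP). We determine what interactive protocols can do with no such bound, for $n$ users with i.i.d. records, constant $\epsilon\le1$ and $\delta=n^{-3}$. Suppose that every label has constant probability, and that the record length and the number of rounds are polylogarithmic in $n$. Then, for every statistical task, three models need the same number of users up to polylogarithmic factors: CLLDP with no correlation bound, LDP with the much larger budget $\ln n$, and the single-message shuffle model. Each can simulate the transcripts of the other two. With no limit on rounds, we show that the model is polynomially equivalent to statistical queries, and we prove lower bounds for Naïve Bayes and decision trees.

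**Index Terms—** Local differential privacy; Label privacy; Shuffle model; Sample complexity.

## 1 Introduction

Collecting training data under LDP [2] protects whole records but needs many users. LabelDP [3] perturbs only the label and needs far fewer, but the released attributes may give the label away [4]. Xue et al. [1] proposed CLLDP as a middle course: a report must look alike under any two labels, with the attributes drawn from their conditional distribution. Their mechanisms are calibrated to an *adversarial belief* $\omega$, an upper bound on the conditional probabilities of attribute values.

Two questions remain. First, where does $\omega$ come from? It is taken in [1] from historical data or a pilot sample, and the guarantee degrades if it is underestimated. Second, for which tasks does protecting only the label save users, and by how much?

For a single mechanism the answers are discouraging. If no correlation can be ruled out, hiding the label is essentially LDP [1], [5]. An interactive protocol has more freedom, because early reports can certify that later and more informative reports are safe. We identify how much this freedom is worth. For i.i.d. users, balanced labels, short records, few rounds and small $\delta$, **label privacy at a constant budget has the statistical power of LDP at budget $\ln n$**, up to polylogarithmic factors. This is also the power of a trusted shuffler that receives one message per user [6].

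**Example 1.** *Consider estimating the joint distribution of attributes and a balanced binary label on $m$ cells, to a small constant $L_1$ error. LDP at a constant budget needs $\Omega(m^2)$ users, even with sequential interaction [7]. At budget $\ln n$ with $n\ge m$, randomized response is truthful at least half of the time, so $O(m)$ users suffice. Our theorem converts this into a protocol with $m\,\mathrm{polylog}\,m$ users that hides labels at a constant budget, even if the attributes determine the label.*

The proof has three parts. Label privacy forces a bound on the leakage of the *entire record*, since $n$ users cannot exclude a hidden atom of mass $1/n$. Any protocol with such a bound can be simulated from one primitive, a noisy test of which histogram cells have mass in a given window. Finally, this primitive needs a nearly linear number of users in each of the three models.

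Our contributions are as follows. All assume i.i.d. records and a sufficiently small $\delta$, as specified in the statements.

- We prove the equivalence above for all tasks at once (Theorem 1 and Corollary 1).
- We remove the need to trust $\omega$. An $r$-round protocol that is private only under belief $\omega$ can be replaced by one that is private for every distribution. For balanced labels and constant $\epsilon$, it uses $\tilde O(r(n+1/\omega)\log m)$ users.
- For any number of rounds and any belief that is not exponentially small, we limit what CLLDP can gain in the two applications of [1], Naïve Bayes and decision trees (Theorems 5 and 6).

Sec. 2 fixes notation. Sec. 3 states the main theorem and bounds record leakage. Sec. 4 gives the simulation, and Sec. 5 implements it privately. Secs. 6 and 7 treat the two learning problems. Sec. 8 discusses related work and Sec. 9 concludes.

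## 2 Preliminaries

### 2.1 Local Protocols

A record is $d=(x,l)\in D=A\times L$, where $|L|\ge2$ and $m=|D|$ is finite. The records $d_1,\dots,d_n$ are i.i.d. from a distribution $P$ under which every label has positive probability. We write $P[f]=\sum_dP(d)f(d)$, and $P_l$ for the law of a record given label $l$. We call $P$ *$\alpha$-balanced* if every label has probability at least $\alpha$.

A protocol starts with a public seed that contains all coins of the collector. In each of $r$ rounds, user $i$ sends a report $z$ from a finite set with probability $Q_i(z|d_i)$. The channel $Q_i$ is determined by the seed and the reports of earlier rounds. Silence is a constant report, and a user may speak in many rounds. Private memory adds no generality, since we may take $Q_i$ to be the law of the next report given the record and the past.

The transcript $T_k$ consists of the seed and the first $k$ rounds, and $T=T_r$. The protocol has *width* $\Gamma$ if $\sum_z\max_dQ_i(z|d)\le\Gamma$ for all its channels. One can always take $\Gamma=m$, and $\Gamma=2^b$ works for $b$-bit reports.

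Let $f_{i,k}(d)$ be the product of the probabilities of the first $k$ reports of user $i$ under record $d$. Put $g_{i,k}=f_{i,k}/P[f_{i,k}]$. Given the seed and the records, the reports have probability $\prod_if_{i,k}(d_i)$. Bayes' rule gives three facts.

- **(F1)** Given $T_k$, the records are independent and $d_i$ has law $g_{i,k}P$.
- **(F2)** Given $T_k$, the next reports are independent, and user $i$ sends $z$ with probability $P[f_{i,k}Q_i(z|\cdot)]/P[f_{i,k}]$.
- **(F3)** If $P(d)>0$, then $\mathrm E\prod_{i\in I}g_{i,k}(d)=1$ for every set $I$ of users. Indeed, by (F1) the product equals $\Pr\{d_i=d\ \forall i\in I\mid T_k\}/P(d)^{|I|}$.

### 2.2 Local and Shuffle Differential Privacy

**Definition 1.** *(LDP). A protocol is $\epsilon_0$-LDP if each user speaks at most once, through a channel with $Q(z|d)\le e^{\epsilon_0}Q(z|d')$ for all $z,d,d'$.*

Such a protocol has width $e^{\epsilon_0}$.

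**Definition 2.** *(Single-message shuffle model [6]). In each round, a batch of fresh users applies a common channel, and the collector sees only the multiset of their reports. The protocol is $(\epsilon,\delta)$-shuffle private if, for every batch and channel it may choose, this multiset is an $(\epsilon,\delta)$-differentially private function of the batch's records.*

We use amplification by shuffling [8, Theorem 3.1]. If $M\ge16e^{\epsilon_0}\ln(2/\delta)$ users apply an $\epsilon_0$-LDP channel, their shuffled reports are $(\epsilon,\delta)$-differentially private with

$$\epsilon\le8\sqrt{e^{\epsilon_0}\ln(4/\delta)/M}+8e^{\epsilon_0}/M. \tag{1}$$

## 3 Label Privacy Model

### 3.1 Problem Formulation

Let $\omega(P)=\max_{l,d}P_l(d)$. This is the adversarial belief of [1] for a single value of the full attribute combination. We apply the CLLDP inequality to the whole transcript. We also allow an additive $\delta$, which covers the event that calibration from earlier reports goes wrong.

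**Definition 3.** *(CLLDP for protocols). A protocol is $(\epsilon,\delta)$-CLLDP with belief $\omega\in(0,1]$ if, for every $P$ with $\omega(P)\le\omega$, every user $i$, all labels $l,l'$ and every event $E$,*

$$\Pr\{T\in E\mid l_i=l\}\le e^\epsilon\Pr\{T\in E\mid l_i=l'\}+\delta. \tag{2}$$

*It is belief-free if $\omega=1$.*

As in [1], the adversary may know $P$ but does not observe the user's attributes. The collector and the users follow the protocol. Our results compare the numbers of users that the models need; the protections they offer remain different.

A protocol *simulates $\Pi$ within $\beta$ at $P$* if, when both run on users drawn from $P$, its output is within total variation distance $\beta$ of the transcript of $\Pi$. The simulator does not know $P$. Throughout, $n\ge3$, $0<\epsilon\le1$, and

$$n_*=n+1/\omega,\qquad c_0=1/25000.$$

### 3.2 The Equivalence

**Theorem 1.** *Let $\alpha,\beta,\delta'\in(0,1/2]$. Let $\Pi$ have $n$ users, $r$ rounds and width $\Gamma$, and suppose that it is*

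- *(A) $(\epsilon,\delta)$-CLLDP with belief $\omega$; or*
- *(B) $(\ln n)$-LDP, in which case set $\omega=1$ and $\delta=0$; or*
- *(C) $(\epsilon,\delta)$-shuffle private, in which case set $\omega=1$.*

*Assume $\delta\le c_0\beta/(rnn_*)$. Then there is a protocol of each kind below that simulates $\Pi$ within $\beta$ at every $P$ with $\omega(P)\le\omega$. For (A′), accuracy also requires $P$ to be $\alpha$-balanced.*

| Simulator | Users | Rounds |
|---|---|---|
| (A′) belief-free $(\epsilon,\delta')$-CLLDP | $\tilde O\big(rn_*\ln(2\Gamma)/(\alpha\epsilon)^2\big)$ | $O(r\ln(rn_*/\beta))$ |
| (B′) $(\ln n_*)$-LDP | $\tilde O\big(rn_*\ln(2\Gamma)\big)$ | $r$ |
| (C′) $(\epsilon,\delta')$-shuffle private | $\tilde O\big(rn_*\ln(2\Gamma)/\epsilon^2\big)$ | $r$ |

*Here $\tilde O$ hides a fixed power of $\ln(rn_*/(\alpha\beta\delta'))$. The protocol (A′) is private at every $P$. It also satisfies (2), with $\delta'$ in place of $\delta$, for the conditions $d_i\in S$ and $d_i\in S'$ whenever $P(S),P(S')\ge\alpha/2$.*

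A *task* consists of a set of distributions and a set of acceptable outputs for each. This covers estimation, testing, learning and data synthesis.

**Corollary 1.** *Fix $\epsilon$ and $\alpha$, and consider a task on $\alpha$-balanced distributions with $\ln m\le\mathrm{polylog}\,n$. For a protocol with $N$ users, consider three requirements: belief-free $(\epsilon,N^{-3})$-CLLDP, $(\ln N)$-LDP, and $(\epsilon,N^{-3})$-shuffle privacy. If the task can be solved under one of them with $n$ users and $\mathrm{polylog}\,n$ rounds, then it can be solved under each of them with $n\,\mathrm{polylog}\,n$ users and $\mathrm{polylog}\,n$ rounds. The success probability drops by $o(1)$.*

*Proof.* For large $n$, apply Theorem 1 with $\Gamma=m$, $\beta=n^{-1/2}$ and $\delta'=n^{-4}$. Add silent users if needed so that $N\ge n_*$. □

The passage from (A) to (A′) is of separate interest. It removes the dependence of privacy on a declared belief. It also shows that, at the stated cost, hiding one label can be upgraded to hiding every property of the record that is not rare.

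### 3.3 Label Privacy and Record Leakage

**Definition 4.** *A protocol is $(h,\gamma)$-bounded at $P$ if $\Pr\{g_{i,k}(d_i)>h\}\le\gamma$ for all $i$ and $k$.*

In words, the transcript rarely raises the probability of a user's true record by more than a factor $h$.

**Theorem 2.** *A protocol of kind (A), (B) or (C), with any number of rounds, is $(60n_*,16n_*\delta)$-bounded at every $P$ with $\omega(P)\le\omega$.*

*Proof.* **Case (A).** Fix $i,k$, write $f=f_{i,k}$, and put $\rho=\min\{1/n,\omega/2\}$. Let $\mathcal T(\mu,P')$ be the law of $T_k$ when $d_i\sim\mu$ and the other records are i.i.d. from $P'$. Given the seed, its mass function is $\mu[f]\prod_{j\ne i}P'[f_{j,k}]$.

Suppose that $\mu[f]\ge2e^\epsilon\mu'[f]$ on an event $E$, and that $\mathcal T(\mu,P')(E)\le e^\epsilon\mathcal T(\mu',P')(E)+\delta$. The first term on the right is at most half of the left side, so

$$\mathcal T(\mu,P')(E)\le2\delta,\qquad\mathcal T(\mu',P')(E)\le\delta. \tag{3}$$

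Fix two labels $l_0\ne l_1$. Given $d=(x,l)$, choose $\bar l\in\{l_0,l_1\}$ different from $l$. If $P_l(d)\ge\rho$, let $P'=P$. Otherwise obtain $P'$ by replacing $P_l$ with $(1-\rho)P_l+\rho1_d$, where $1_d$ is the point mass at $d$. In both cases,

$$\omega(P')\le\omega,\qquad P'_l(d)\ge\rho,\qquad P'\ge(1-\rho)P,\qquad P'_{\bar l}=P_{\bar l}.$$

Let $E_d=\{\rho f(d)>2e^\epsilon P_{\bar l}[f]\}$. Privacy at $P'$ and (3) give

$$2\delta\ge\mathcal T(P'_l,P')(E_d)\ge\rho(1-\rho)^{n-1}\,\mathcal T(1_d,P)(E_d).$$

Since $(1-\rho)^{n-1}\ge1/e$, averaging over $d\sim P$ gives $\Pr\{T_k\in E_{d_i}\}\le2e\delta/\rho$.

Averaging (2) over $l'$ shows that (3) also applies with $\mu=P_{l_j}$ and $\mu'=P'=P$. Hence $\Pr\{P_{l_j}[f]>2e^\epsilon P[f]\}\le\delta$ for $j=0,1$.

These three events have total probability at most $8\delta/\rho$. Outside them, $g_{i,k}(d_i)\le4e^{2\epsilon}/\rho$. The claim follows from $1/\rho\le2n_*$ and $8e^2<60$.

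**Case (B).** Here $g_{i,k}\le n$ always.

**Case (C).** We follow [6]. Compare the batches $(d,d',\dots,d')$ and $(d',\dots,d')$ on the event that some report lies in $E$. This gives $Q(E|d)\le e^\epsilon nQ(E|d')+\delta$. Average over $d'\sim P$ and take $E=\{z:Q(z|d)>2e^\epsilon nP[Q(z|\cdot)]\}$. Then $Q(E|d)\le2\delta$. A user's channel is independent of her record, so the protocol is $(2en,2\delta)$-bounded. □

**Finer beliefs.** In [1] a belief is declared for every attribute combination. Each is a maximum of conditional probabilities of events, so passing from $P$ to $P'$ raises it by at most $\rho$. Theorems 1 and 2 therefore also cover protocols calibrated to such a family, with $\omega$ its smallest member. They then hold at every $P$ that meets each declared belief below 1 with a factor 2 to spare.

## 4 Simulation by Window Tests

This section reduces every bounded protocol to one primitive. There are two obstacles. The law of the next report depends on the unknown $P$, and we cannot afford to learn it. Moreover, a noisy histogram gives only constant relative accuracy on the relevant cells, while each of the $rn$ reports must be sampled almost exactly.

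We overcome both by attaching a random scale to each candidate report. After integration over the scale, the noise multiplies the probabilities of all candidates by the same constant.

### 4.1 Window Tests

A *query* is a finite set $\mathcal C$ of cells with functions $q_c:D\to[0,1]$ such that $\sum_cq_c(d)\le1$ for all $d$. The mass of cell $c$ is $p_c=P[q_c]$.

**Definition 5.** *An $s$-window is a $(1/s)$-Lipschitz function $\phi:[0,\infty)\to[0,1]$ that vanishes outside $(s,8s)$ and is at least $1/2$ on $[4s,5s]$. A procedure on fresh users is an $(s,K,\beta_0)$ window test at $P$ if there is an $s$-window $\phi$ with the following property. On every query with at most $K$ cells, its output is within total variation distance $\beta_0$ of accepting each cell $c$ independently with probability $\phi(p_c)$.*

### 4.2 Window Sampling

Given $h\ge n$ and $\beta\in(0,1/2]$, set

$$\beta_0=\frac\beta{5r},\qquad\kappa=\frac{\beta_0}{1200nh},\qquad\lambda=80\ln\frac n{\beta_0},\qquad\lambda'=\lambda\Big(1+\ln\frac1\kappa\Big),$$

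$$\Lambda=4\lambda'\ln\frac{500h\lambda'}{\beta_0},\qquad s=\frac1{16h\Lambda},\qquad K=\frac{n\lambda\Gamma}{\kappa\beta_0}.$$

Thus $1/s=O(h\ln^3(rh/\beta))$ and $\ln K=\ln\Gamma+O(\ln(rh/\beta))$. Let $\chi(u)=\min\{1,u\}$ for $u\ge\kappa$, and $\chi(u)=0$ otherwise.

**Algorithm 1: Window sampling**

Draw the seed of $\Pi$. For each virtual user $i\in[n]$, set $f_i\equiv1$ and $\sigma_i=h$. In each round of $\Pi$:

1. Read the channels $Q_i$ from the virtual transcript, and put $F_{i,z}=f_iQ_i(z|\cdot)$.
2. For each $(i,z)$, draw an independent Poisson process of rate $\lambda/\sigma_i$ on the interval $(0,\sigma_i\max_dQ_i(z|d)/\kappa]$. Each point $\sigma$ defines a cell $c=(i,z,\sigma)$. Halt if there are more than $K$ cells.
3. Define
$$w_c(d)=\chi\big(F_{i,z}(d)/\sigma\big)\,\mathbf 1\{f_i(d)\le\sigma_i\},\qquad W=\sum_cw_c,\qquad q_c=\frac{w_c}\Lambda\mathbf 1\{W\le\Lambda\}.$$
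4. Run an $(s,K,\beta_0)$ window test on this query.
5. For each $i$, pick one of its accepted cells $(i,z,\sigma)$ uniformly, and halt if there is none. Record $z$ as the report of user $i$, and set $f_i\leftarrow F_{i,z}$ and $\sigma_i\leftarrow\sigma$.

Output the virtual transcript.

**Theorem 3.** *Suppose that $\Pi$ is $(h,\gamma)$-bounded at $P$, that $h\ge n$, and that the window test is valid at $P$. Then Algorithm 1 simulates $\Pi$ within $\beta+640rn\gamma$ at $P$.*

*Proof.* We couple the algorithm with a true run of $\Pi$, one round at a time. Say that they *agree* if their transcripts coincide and

$$hP[f_i]\le\sigma_i\le16hP[f_i]\quad\text{for all }i. \tag{4}$$

They agree initially. Assume that they agree before round $k$. We bound the probability of losing agreement by a function of $T_{k-1}$ alone, whose mean in the true run is at most $5\beta_0+640n\gamma$. Summing over the rounds then proves the theorem.

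*Step 1: size and test error.* The expected number of cells is at most $n\lambda\Gamma/\kappa$. By Markov's inequality, line 2 halts with probability at most $\beta_0$. At a further cost $\beta_0$, we may assume that cells are accepted independently with probabilities $\phi(p_c)$.

Points beyond the intervals in line 2 would have $w_c\equiv0$ and would never be accepted. We may therefore regard the Poisson processes as defined on all of $(0,\infty)$.

*Step 2: the cutoff on $W$.* Put $\Phi(a)=\phi(a/\Lambda)$. This function is $16h$-Lipschitz, vanishes outside $(\frac1{16h},\frac1{2h})$, and is at least $1/2$ on $[\frac4{16h},\frac5{16h}]$. Replacing each $\phi(p_c)$ by $\Phi(P[w_c])$ costs at most $16h\,\mathrm E\,P[W\mathbf 1\{W>\Lambda\}]$.

Fix $d$ with $P(d)>0$, and let $G(d)=\sum_i\min\{1,g_{i,k-1}(d)/h\}$. We have $\int_0^\infty\chi(F/\sigma)\,d\sigma=F(1+\ln(1/\kappa))$. By (4), the mean of $W(d)$ over the Poisson points is

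$$\lambda'\sum_i\frac{f_i(d)}{\sigma_i}\mathbf 1\{f_i(d)\le\sigma_i\}\le\lambda'G(d).$$

The summands of $W(d)$ lie in $[0,1]$, and $e^u\le1+2u$ on $[0,1]$. The exponential formula for Poisson processes therefore gives $\mathrm Ee^{W(d)/(2\lambda')}\le e^{G(d)}$. Also,

$$W\mathbf 1\{W>\Lambda\}\le4\lambda'e^{W/(2\lambda')}e^{-\Lambda/(4\lambda')}.$$

So the cost is at most $\frac{64}{500}\beta_0P[e^G]$. In the true run, expanding the product and using (F3) gives

$$\mathrm Ee^{G(d)}\le\mathrm E\prod_i\big(1+2g_{i,k-1}(d)/h\big)=(1+2/h)^n\le e^2.$$

The mean cost is therefore at most $\beta_0$.

*Step 3: the reference law.* Fix $i$, and write $\mu_z=P[F_{i,z}]$ and $a_z(\sigma)=P[w_{(i,z,\sigma)}]$. The accepted cells of user $i$ now form a Poisson process with intensity $(\lambda/\sigma_i)\Phi(a_z(\sigma))$, independently of the other users. If this process is nonempty, the chosen cell has density proportional to $\Phi(a_z(\sigma))$.

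We compare this with the *reference law*, whose density is proportional to $\Phi(\mu_z/\sigma)$. A change of variable gives

$$\int_0^\infty\Phi(\mu_z/\sigma)\,d\sigma=J\mu_z,\qquad J=\int_0^\infty\Phi(1/v)\,dv\ge0.4h. \tag{5}$$

Whatever the shape of $\Phi$, the reference law gives $z$ probability $\mu_z/P[f_i]$, exactly as in (F2). It is supported on $2h\mu_z<\sigma<16h\mu_z$, so it also preserves (4).

*Step 4: distance to the reference law.* Let

$$e_z=P\big[F_{i,z}\mathbf 1\{f_i>hP[f_i]\text{ or }F_{i,z}>h\mu_z\}\big],\qquad\Delta_z=\int_0^\infty\big|\Phi(a_z(\sigma))-\Phi(\mu_z/\sigma)\big|\,d\sigma.$$

We claim that

$$\Delta_z\le64he_z+240h^2\kappa\mu_z. \tag{6}$$

This is trivial if $\mu_z=0$. Since $a_z(\sigma)\le\mu_z/\sigma$, both terms of the integrand vanish for $\sigma\ge16h\mu_z$. Hence $\Delta_z\le16h\mu_z$, which proves (6) when $e_z>\mu_z/4$.

Suppose that $e_z\le\mu_z/4$. For $\sigma\ge h\mu_z$, the definition of $w$ and (4) give

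$$0\le\mu_z/\sigma-a_z(\sigma)\le e_z/\sigma+\kappa.$$

In particular, $a_z(h\mu_z)\ge\frac3{4h}-\kappa\ge\frac1{2h}$. As $a_z$ is nonincreasing, both terms of the integrand also vanish for $\sigma\le h\mu_z$. Therefore

$$\Delta_z\le16h\int_{h\mu_z}^{16h\mu_z}(e_z/\sigma+\kappa)\,d\sigma,$$

and (6) follows.

Put $\eta_i=\sum_ze_z/P[f_i]$ and $\xi_i=160\eta_i+600h\kappa$. By (5) and (6), the $L_1$ distance between the two unnormalized densities is at most $\xi_i$ times the reference mass $JP[f_i]$. Their normalizations are thus within total variation distance $\xi_i$.

If $\xi_i\le1/2$, the expected number of accepted cells is at least $(\lambda/\sigma_i)JP[f_i]/2\ge\lambda/80$. So in all cases user $i$ contributes error at most $2\xi_i+e^{-\lambda/80}$.

Finally, $\eta_i$ is the probability, given $T_{k-1}$, that $g_{i,k-1}(d_i)>h$ or $g_{i,k}(d_i)>h$. Hence $\mathrm E\eta_i\le2\gamma$ in the true run. Summing over $i$ gives mean error at most $640n\gamma+2\beta_0$. Steps 1 and 2 contribute the remaining $3\beta_0$. □

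## 5 Perturbation Protocols for Window Tests

### 5.1 Perturbation and Aggregation

All three models use one mechanism, a variant of unary encoding [9] that we call *random heads response*. It has parameters $\theta,\nu\in(0,1/2]$.

A *blank* is a vector $y\in\{0,1\}^{\mathcal C}$ of independent Bernoulli$(\nu)$ bits. A user with record $d$ draws a blank. She then selects at most one cell, choosing $c$ with probability $\theta q_c(d)$, sets that bit to 1, and reports the vector. Relative to the law of a blank, her report has density

$$1-\theta\sum_cq_c(d)+\theta\sum_cq_c(d)\,y_c/\nu. \tag{7}$$

Two settings follow from (7). With $\nu=1/2$ and $\theta=\epsilon/3$, the density lies in $[1-\theta,1+\theta]$, so the mechanism is $\epsilon$-LDP. With $\theta=1/2$, it is $\ln(1+1/\nu)$-LDP.

A *batch of size $N$* reserves a fixed block of $2N$ fresh users. The collector draws $M\sim\mathrm{Poisson}(N)$ and halts unless $N/2\le M\le2N$. The first $M$ users report, and the collector adds $2N-M$ blanks of its own. With $Y_c$ the number of ones in position $c$, the calibrated estimate is

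$$\hat p_c=\frac{Y_c-2N\nu}{(1-\nu)\theta N}.$$

Let $\psi$ equal 1 on $[3s,6s]$, vanish outside $(2s,7s)$, and be linear on the two remaining intervals.

**Lemma 1.** *Let $0<s\le\bar p\le1$ and $0<\zeta\le1/4$. Suppose that, for a sufficiently large absolute constant $C_0$,*

$$N\ge C_0\,\frac{(\bar p+\nu)\ln(1/\zeta)}{(\theta s)^2}. \tag{8}$$

*(a) With probability at least $1-(|\mathcal C|+1)\zeta$, the batch does not halt and $|\hat p_c-p_c|\le s$ for every cell with $p_c\le\bar p$.*

*(b) If $\bar p=8s$, then accepting each cell independently with probability $\psi(\hat p_c)$ is an $(s,K,(K+1)\zeta)$ window test at every $P$.*

*Proof.* Among a Poisson$(N)$ number of users, the numbers $B_c$ who select each cell are independent Poisson$(N\theta p_c)$ variables. The batch halts with probability at most $2e^{-N/8}\le\zeta$. Apart from this event, its counts can be coupled to equal the independent variables

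$$Y_c=\min\{B_c,2N\}+\mathrm{Bin}\big((2N-B_c)_+,\nu\big).$$

We analyze these variables. The law of each depends on the cell only through $p_c$.

(a) If $B_c\le2N$, then

$$\hat p_c-p_c=\frac{B_c-N\theta p_c}{N\theta}+\frac{V_c}{(1-\nu)N\theta},$$

where, given $B_c$, the variable $V_c$ is a centered binomial of variance at most $2N\nu$. Let $p_c\le\bar p$. By Bernstein's inequality, each of the events $|B_c-N\theta p_c|>N\theta s/2$ and $|V_c|>N\theta s/4$ has probability at most

$$2\exp\big(-\Omega(N\theta^2s^2/(\bar p+\nu))\big).$$

The first event contains $\{B_c>2N\}$. So (8) gives $\Pr\{|\hat p_c-p_c|>s\}\le\zeta$, and a union bound proves (a).

(b) Let $\phi_0(p)=\mathrm E\psi(\hat p)$ for a cell of mass $p\in[0,1]$. For $p<p'$, couple the Poisson counts so that $B\le B'$. Use the same $2N$ background bits, overwriting the first $\min\{B,2N\}$ or $\min\{B',2N\}$ of them by ones. Then $\hat p\le\hat p'$ and $\mathrm E(\hat p'-\hat p)\le p'-p$. Thus $\phi_0$ is $(1/s)$-Lipschitz.

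The tail bound in (a) and this monotone coupling show that $\phi_0\le\zeta$ outside $(s,8s)$, and $\phi_0\ge1-\zeta$ on $[4s,5s]$. Hence $\phi=(\phi_0-\zeta)_+$, extended by zero, is an $s$-window. Replacing $\phi_0$ by $\phi$ costs at most $\zeta$ per cell. □

### 5.2 Privacy Analysis

Accuracy with few users requires a small $\nu$, and then the mechanism is far from $\epsilon$-LDP. It still hides the label, provided that no cell is heavy.

**Lemma 2.** *Suppose that $p_c\le\bar p$ for all cells. Set*

$$\nu=\min\{1/2,\ \bar p/\alpha\},\qquad\theta=\frac\epsilon{6+2\ln(2/\delta')}. \tag{9}$$

*If $P(S),P(S')\ge\alpha/2$, then for every event $E$ the report $y$ of a user with record $d\sim P$ satisfies*

$$\Pr\{y\in E\mid d\in S\}\le e^\epsilon\Pr\{y\in E\mid d\in S'\}+\delta'/2.$$

*Proof.* Let $a_c=\mathrm E[q_c(d)\mid d\in S]$. Then $\sum_ca_c\le1$ and $a_c\le\min\{1,2\bar p/\alpha\}=2\nu$. Put $V(y)=\sum_ca_cy_c/(2\nu)$.

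For a blank, $V$ is a sum of independent terms in $[0,1]$ with total mean at most $1/2$, so $\mathrm Ee^V\le e$. Setting one bit raises $V$ by at most 1. Hence, given $d\in S$, the report has $V\le2+\ln(2/\delta')$ except with probability $\delta'/2$.

At such a report, (7) shows that the density given $S$ is at most $1+2\theta V\le\exp(\theta(4+2\ln(2/\delta')))$. The density given $S'$ is everywhere at least $1-\theta\ge e^{-2\theta}$. Their ratio is at most $e^\epsilon$. □

Finding all heavy cells by an $\epsilon$-LDP batch would cost about $1/s^2$ users. Instead we halve the bound $\bar p$ repeatedly, and use each certified bound to make the next batch private. We may assume $|L|\le1/\alpha$, since otherwise no distribution is $\alpha$-balanced.

Let $U$ be the least nonnegative integer with $2^{-U}<32s$, and put

$$\zeta=\frac{\min\{\beta_0,\delta'/2\}}{(U+2)(K+|L|+1)}.$$

Each batch below has the least size allowed by (8).

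**Algorithm 2: Window test without a belief**

1. Use the label indicators as cells, with $\nu=1/2$, $\theta=\epsilon/3$ and $\bar p=1$. Estimate all label probabilities to within $\alpha/4$. Halt if an estimate is below $3\alpha/4$.
2. For $u=0,\dots,U-1$, put $\bar p=2^{-u}$ and choose $\nu,\theta$ by (9). Estimate the masses of the surviving query cells to within $\bar p/8$. Delete every cell with $\hat p_c>3\bar p/8$.
3. Choose $\nu,\theta$ by (9) with the bound $32s$. Run the test of Lemma 1(b) on the surviving cells, and reject all deleted cells.

**Theorem 4.** *Let $s\le1/32$. Algorithm 2 uses $U+2$ rounds and*

$$O\Big(\frac{\ln^2(2/\delta')\ln(1/\zeta)}{\alpha^2\epsilon^2s}\Big)$$

*users. It is an $(s,K,\beta_0)$ window test at every $\alpha$-balanced $P$.*

*Any protocol that accesses users only through such tests, on disjoint fixed blocks of users and with at most $K$ cells each, is belief-free $(\epsilon,\delta')$-CLLDP. The same guarantee holds for the conditions $d_i\in S$ and $d_i\in S'$ whenever $P(S),P(S')\ge\alpha/2$.*

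*Proof.* By (8), line 1 uses $O(\ln(1/\zeta)/(\alpha\epsilon)^2)$ users. Stage $u$ of line 2 uses $O(2^u\ln(1/\zeta)/(\alpha\theta^2))$, and line 3 uses $O(\ln(1/\zeta)/(\alpha\theta^2s))$. These sum to the stated bound.

Suppose that all estimates so far have their stated accuracy. We claim that the cells entering stage $u$ have mass at most $2^{-u}$. This is trivial for $u=0$, and a survivor of stage $u$ has mass at most $3\bar p/8+\bar p/8=\bar p/2$. So the cells entering line 3 have mass below $32s$. A deleted cell has mass above $\bar p/4\ge8s$.

Lemma 1(a) therefore applies to each batch up to and including the first that fails. For every $P$, the probability that a batch in lines 1–2 is inaccurate, or halts because of its Poisson size, is at most $(U+1)(K+|L|+1)\zeta$. Call the complementary event *good*.

*Accuracy.* If $P$ is $\alpha$-balanced, then on the good event line 1 does not halt. Every deleted cell has $\phi(p_c)=0$, so rejecting it is correct. The last batch uses fresh users and adds error $(K+1)\zeta$. The total error is at most $\beta_0$.

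*Privacy.* Fix any $P$ and any user $i$. The history before her batch, including the seed, is independent of $d_i$. She speaks at most once. Given that history and her report, the rest of the transcript is also independent of $d_i$. It thus suffices to analyze her report given the history.

A user in line 1 is protected by $\epsilon$-LDP. For a later user, consider the histories in which all earlier estimates of her test were accurate. These have probability at least $1-\delta'/2$. In such a history, either she is silent, or every label has probability at least $\alpha/2$ and the bound used in (9) is correct. Lemma 2 then applies, both to label classes and to the sets $S,S'$. Averaging over histories gives additive error at most $\delta'$. □

### 5.3 Overall Construction

*Proof of Theorem 1.* By Theorem 2, $\Pi$ is $(h,\gamma)$-bounded with $h=60n_*$ and $\gamma=16n_*\delta$. The assumption on $\delta$ gives $640rn\gamma\le\beta/2$. Run Algorithm 1 with $\beta/2$ in place of $\beta$. By Theorem 3, it remains to implement $r$ window tests with

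$$1/s=\tilde O(n_*),\qquad\ln K=\ln\Gamma+O(\ln(rn_*/\beta)).$$

For (A′), use Theorem 4.

For (B′), use Lemma 1(b) with $\theta=1/2$, $\nu=1/(n_*-1)$ and $\zeta=\beta_0/(K+1)$. The channel is $(\ln n_*)$-LDP, and (8) holds with $N=\tilde O(n_*\ln(2\Gamma))$.

For (C′), use the same channel, and enlarge $N$ to at least a sufficiently large constant times $n_*\ln(4/\delta')/\epsilon^2$. Either nobody reports or at least $N/2$ users do, so (1) gives shuffle privacy. The counts $Y_c$ can be computed from the multiset of reports. □

## 6 Naïve Bayes under CLLDP

A motivation for CLLDP in [1] is that the error of LDP grows with the number of attributes. Theorem 2 shows that this growth persists, for any number of rounds, unless the declared belief is extremely small.

Let the label be uniform on $\{\pm1\}$. Given $l$, let $x^1,\dots,x^t\in\{\pm1\}$ be independent with means $l\vartheta_1,\dots,l\vartheta_t$, where $\vartheta\in[-1/2,1/2]^t$.

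**Theorem 5.** *Let $\omega\ge(3/4)^t$ and $\delta\le1/(tn_*)$. Every estimator based on an $(\epsilon,\delta)$-CLLDP protocol with belief $\omega$ satisfies*

$$\sup_\vartheta\mathrm E\|\hat\vartheta-\vartheta\|_2^2=\Omega\Big(\min\Big\{t,\ \frac{t^2}{n\ln n_*}\Big\}\Big).$$

*Proof.* We use the Fisher information method of [10]. Each distribution in the family has $\omega(P)\le(3/4)^t$, and $g_{i,r}(d)\le1/P(d)\le2\cdot4^t$. By (F1) and Theorem 2,

$$\mathrm E\,\mathrm{KL}(g_{i,r}P\,\|\,P)=\mathrm E\ln g_{i,r}(d_i)\le\ln(60n_*)+\frac{16}t\ln(2\cdot4^t)=O(\ln n_*).$$

Let $v_i=\mathrm E[l_ix_i-\vartheta\mid T]$. The coordinates of $l_ix_i$ are independent signs. Hoeffding's lemma and the variational formula for KL divergence give $\|v_i\|_2^2\le2\,\mathrm{KL}(g_{i,r}P\|P)$. For $i\ne j$, (F1) gives

$$\mathrm E\langle v_i,v_j\rangle=\mathrm E\langle l_ix_i-\vartheta,\ l_jx_j-\vartheta\rangle=0.$$

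The score of the transcript for $\vartheta_c$ is $\sum_iv_{i,c}/(1-\vartheta_c^2)$. Hence its Fisher information matrix $I$ has trace $O(n\ln n_*)$.

The van Trees inequality [11] bounds the Bayes risk below by $t^2/(\mathrm E\operatorname{tr}I+I_0)$, where $I_0$ is the total Fisher information of the prior. The product squared-cosine prior on $[-1/2,1/2]^t$ has $I_0=4\pi^2t$, which proves the claim. □

For comparison, when $n\ge t$, randomized response on one product $lx^c$ per user gives error $O(t^2/(n\epsilon^2))$ under LDP. Perturbing only the label gives $O(t/(n\epsilon^2))$ under LabelDP. At constant $\epsilon$, CLLDP thus improves on LDP here by at most a factor $O(\ln n_*)$.

## 7 Decision Tree under CLLDP

The overhead in Theorem 1 grows with the number of rounds. We now give a coarser simulation that does not, and apply it to decision trees. A *statistical query* with tolerance $\tau$ takes a function $u:D\to[0,1]$ and returns any number within $\tau$ of $P[u]$.

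**Theorem 6.** *Let $\Pi$ be $(\epsilon,\delta)$-CLLDP with belief $\omega$ and any number of rounds. Let $\beta\in(0,1/2]$ and $\delta\le c_0\beta/(nn_*)$. Then $\Pi$ can be simulated within $\beta$, at every $P$ with $\omega(P)\le\omega$, using $\mathrm{poly}(n_*,\ln m,1/\beta)$ statistical queries of tolerance $\tau=\beta/(720nn_*)$.*

*Proof.* We construct a synthetic population $\hat P$ by multiplicative weights, as in [12], [13]. Put $h=60n_*$, $\gamma=16n_*\delta$ and $R=\lceil2\tau^{-2}\ln m\rceil+1$.

Let $\mathcal K$ be the closed convex set of distributions $P'$ with $P'(x,l)\le\omega\sum_{x'}P'(x',l)$ for all $x,l$. It contains $P$. It also contains the uniform distribution, since $\omega\ge\omega(P)\ge1/|A|$. Start with $\hat P$ uniform, and repeat the following stage.

Run $\Pi$ on synthetic users from $\hat P$, independently $\lceil(4/\beta)\ln(4R/\beta)\rceil$ times. For each transcript and each $i$, put $\hat g_i=f_{i,r}/\hat P[f_{i,r}]$ and query $u_i=\min\{1,\hat g_i/h\}$.

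- If some query $u$ has an answer below $\hat P[u]-2\tau$, multiply $\hat P$ by $e^{-\tau u}$, normalize, and take the information projection onto $\mathcal K$.
- Otherwise stop, and output a fresh transcript of $\Pi$ on $\hat P$.

At an update, $P[u]<\hat P[u]-\tau$. By Hoeffding's lemma, the reweighting lowers $\mathrm{KL}(P\|\hat P)$ by at least $\tau^2/2$. The projection does not increase $\mathrm{KL}(P'\|\hat P)$ for any $P'\in\mathcal K$ [14]. Taking $P'=P$ shows that there are at most $R$ stages. Taking $P'$ uniform shows that $\hat P$ keeps full support, so Theorem 2 applies at $\hat P$.

Call a transcript *revealing* if $P[u_i]<\hat P[u_i]-3\tau$ for some $i$. Such a transcript forces an update. So, except with probability $\beta/4$, the final $\hat P$ produces revealing transcripts with probability at most $\beta/4$.

For any other transcript, the likelihood ratio between $P$ and $\hat P$ satisfies

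$$\prod_iP[\hat g_i]\ge\prod_ihP[u_i]\ge1-\sum_i\hat P[(\hat g_i-h)_+]-3nh\tau,$$

because $h\hat P[u_i]=1-\hat P[(\hat g_i-h)_+]$. By Theorem 2, each term of the sum has mean at most $\gamma$ under $\hat P$.

The total variation distance between the two transcript laws is the mean under $\hat P$ of $(1-\prod_iP[\hat g_i])_+$. The overall error is therefore at most $\beta/4+\beta/4+n\gamma+3nh\tau\le\beta$. □

Conversely, $\epsilon$-LDP protocols answer statistical queries with polynomially many users [2], and they are belief-free CLLDP. So for polynomial $1/\omega$ and $1/\epsilon$, and $\delta$ as above, the two models are polynomially equivalent.

**Corollary 2.** *Let the attributes be uniform on $\{\pm1\}^t$, and let $1\le j\le t$. Let $\Pi$ be $(\epsilon,\delta)$-CLLDP with belief $\omega\ge2^{1-t}$ and $\delta\le c_0/(4nn_*)$. Suppose that, whenever a nonconstant decision tree of depth $j$ computes the binary label, $\Pi$ finds a classifier of error at most $1/4$ with probability at least $1/2$. Then $\binom tj\le(tn_*)^{O(1)}$.*

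*Proof.* We use the argument of [15]. Each of the $\binom tj$ parities of $j$ attributes is such a tree. Theorem 6 with $\beta=1/4$ gives a learner that makes $q$ queries of tolerance $\tau$ and succeeds with probability at least $1/4$. Both $q$ and $1/\tau$ are at most $(tn_*)^{O(1)}$.

Fix its coins, and answer every query by its mean under the uniform distribution on $D$. By Parseval's identity, each answer is invalid for at most $\tau^{-2}$ parities, and the final classifier has error at most $1/4$ for at most four parities. Averaging over the coins gives $\frac14\binom tj\le q\tau^{-2}+4$. □

Thus trees of depth $\log_2t$ need superpolynomially many users when $1/\omega$ is polynomial in $t$. Under LabelDP, empirical risk minimization on the noisy labels needs only polynomially many.

## 8 Related Work

CLLDP and the adversarial belief are due to Xue et al. [1]. Definition 3 is an approximate instance of Pufferfish privacy [16]. The closest earlier model is robust LDP, by Lopuhaä-Zwakenberg and Goseling [5]. They characterize single mechanisms that hide a sensitive attribute under all distributions, and obtain better utility when public data supply a confidence set.

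Aliakbarpour et al. [17] improve mean estimation and regression given bounds on the correlation. Grosse et al. [18] calibrate mechanisms to an empirical distribution and charge estimation failure to $\delta$, as we do. Recent work also studies inference under density lower bounds [19] and measures of leakage between attributes [20]. To our knowledge, none of these characterizes the power of interactive protocols for all tasks.

Cheu et al. [6] showed that the channel of a single-message shuffle protocol is $(\epsilon+\ln n,\delta)$-LDP. Amplification by shuffling [8], [21] gives a converse when a batch shares a channel. The link between models (B) and (C) in that setting is theirs. What is new here is that label privacy, with no shuffler, has the same power in both directions. The simulation also covers users who have different channels and speak repeatedly.

Several tools have earlier origins. Rejection sampling was used to simulate LDP by statistical queries in [2], and bounded communication was related to statistical queries in [22]. Sampling through a Poisson process of candidates follows the Poisson functional representation [23], which was used to compress private mechanisms in [24]. There the sampler knows the target distribution, whereas Algorithm 1 sees it only through noisy tests. Checking a condition privately before relying on it follows propose-test-release [25]. Hiding all properties of an unpredictable input is the theme of entropic security [26].

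## 9 Conclusion

For i.i.d. users with balanced labels, short records, few rounds and small $\delta$, correlation-aware label privacy needs no trusted bound on the correlation. Up to polylogarithmic factors, it then has the sample complexity of LDP at budget $\ln n$ and of the single-message shuffle model, for every task. The gain over constant-budget LDP is large for joint distribution estimation and at most logarithmic for Naïve Bayes with binary attributes.

With an unrestricted number of rounds we prove only a polynomial equivalence. We do not claim that the dependence of Theorem 1 on $r$, $\Gamma$, $\alpha$ or $\epsilon$ is optimal. The simulations are economical in users, but their time and communication can be polynomial in the domain size. Efficient versions, and a characterization for rare labels, remain open.
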